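# Bilevel Optimization with a Lower-level Contraction: Optimal Complexity without Backpropagation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study bilevel problems whose lower-level solution is the fixed point of a smooth contraction on $\mathbb R^d$. Implicit differentiation multiplies vectors by the transposed Jacobian of this map. For lower-level minimization the Jacobian is symmetric, so forward products suffice. We determine the cost of missing the transpose for other contractions.

Suppose the Jacobian lies in a known linear space of matrices. Let $\tau$ be the least number of forward products from which a linear formula recovers one transposed product. With exact oracles and as $\epsilon\to0$, the complexity of reaching squared gradient norm $\epsilon$ is of order $\tau\epsilon^{-1}$, up to a factor $\log d$. The lower bound covers all randomized algorithms with unlimited memory.

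For Jacobians within distance $\alpha$ of symmetry we find a threshold at $\alpha\asymp\sqrt\epsilon$. Below it the complexity is dimension-free. Above it the complexity is $\Theta(d\epsilon^{-1})$ with exact oracles and, if $d\alpha^2\ge1$, $\Theta(d\alpha^2\epsilon^{-2})$ with stochastic ones.

**Keywords:** bilevel optimization; implicit differentiation; equilibrium propagation; forward-mode differentiation; lower bounds.

## 1. Introduction

We consider the problem

$$
\min_{\lambda\in\Lambda} f(\lambda):=E(w(\lambda),\lambda)\quad\text{subject to}\quad w(\lambda)=\Phi(w(\lambda),\lambda),\tag{1}
$$

where $\Lambda\subseteq\mathbb R^m$ is closed and convex and $\Phi(\cdot,\lambda)$ is a $q$-contraction on $\mathbb R^d$. The maps $E$ and $\Phi$ may be expectations of sampled maps $\hat E(\cdot,\cdot,\xi)$ and $\hat\Phi(\cdot,\cdot,\zeta)$. We call the minimization the upper-level (UL) problem and the fixed-point equation the lower-level (LL) problem. The hypergradient is

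$$
\begin{aligned}
\nabla f(\lambda)&=\nabla_2E(w(\lambda),\lambda)+\partial_2\Phi(w(\lambda),\lambda)^\top v(w(\lambda),\lambda),\\
v(w,\lambda)&:=(I-\partial_1\Phi(w,\lambda)^\top)^{-1}\nabla_1E(w,\lambda).
\end{aligned}\tag{2}
$$

Grazzi, Pontil and Salzo (2023) solve (1) to accuracy $\epsilon$ with $\tilde O(\epsilon^{-1})$ exact or $O(\epsilon^{-2})$ stochastic oracle calls. These are the rates known for strongly convex LL minimization, although (1) also covers equilibrium models, recurrent networks and games.

*Backpropagation.* Their method computes $v(w,\lambda)$ from products $\partial_1\Phi^\top y$, that is, by backpropagating through the LL map. If $\Phi$ is a gradient step, these equal the forward products $\partial_1\Phi\,y$, which are limits of differences of values of $\Phi$. Fully first-order bilevel methods (Kwon et al., 2023) and equilibrium propagation (Scellier and Bengio, 2017) both rest on this identity.

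A general contraction has no such identity, and a simulator, a physical device or a population of players usually runs only forward. One might estimate the transpose by random probing, learn it during training, or recompute it occasionally. We ask which LL maps allow any such strategy to attain the optimal rate. The answer depends on the following number.

**Definition 1 (Transposition number).** Let $\mathcal A\subseteq\mathbb R^{d\times d}$ be a linear space. A *scheme of cost $k$* is a linear map $\mathcal S(A)=\sum_{i=1}^kM_iAy_i$ with fixed matrices $M_i$ and vectors $y_i$. Let $\tau_\eta(\mathcal A)$ be the least $k$ such that, for every unit vector $v$, some scheme of cost $k$ satisfies

$$\|\mathcal S(A)-A^\top v\|\le\eta\|A\|\qquad\text{for all }A\in\mathcal A.$$

The *transposition number* is $\tau(\mathcal A)=\max_{\eta>0}\tau_\eta(\mathcal A)\le d$.

*Contributions.*

- *We characterize the complexity for every linear structure.* If $\partial_1\Phi\in\mathcal A$, the optimal number of exact calls is $\tau(\mathcal A)\epsilon^{-1}$ up to a factor $\log d$ (Corollary 16). In the worst case, randomization, adaptivity and memory thus gain at most a logarithm over a linear formula for the transpose. The hard LL maps are affine in $w$.
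- *We locate the amount of asymmetry that can be ignored.* Let $\kappa=(1-q)^{-1}$. Treating a Jacobian with asymmetry $\alpha$ as symmetric works down to $\epsilon\asymp\alpha^2\kappa^4$. Any better accuracy costs as much as reading the whole Jacobian at every UL iteration (Theorems 10 and 17).
- *We give the stochastic rate.* A correction along one random coordinate removes the bias, without warm-start, at a cost factor $1+d\alpha^2$. The resulting dimension-dependent term is optimal in $d$, $\alpha$, $\kappa$ and $\epsilon$.
- *We show that occasional backpropagation does not help.* All lower bounds persist when a small constant times $\epsilon^{-1}$ transposed products are allowed.

*Notation.* $\|\cdot\|$ is the Euclidean or spectral norm, $\|\cdot\|_F$ is the Frobenius norm, and $\mathbb V[X]=\mathbb E\|X-\mathbb EX\|^2$. The letters $c,C$ denote positive absolute constants whose values may change.

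*Organization.* Section 2 presents the methods, Section 3 earlier work and Section 4 the assumptions. Sections 5 and 6 give the upper bounds, and Section 7 the lower bounds. Longer proofs are in the appendices.

## 2. Bilevel Methods with Forward Products

An oracle call specifies a point $(w,\lambda)\in\mathbb R^d\times\Lambda$ and a sample $(\xi,\zeta)$, either new or previously used. Samples are observed only through the answers. There are three kinds of calls.

- An *evaluation* returns $\hat E$, $\nabla\hat E$, $\hat\Phi$ and the matrix $\partial_2\hat\Phi$.
- A *forward product* returns $\partial_1\hat\Phi\,y$ for a chosen $y$.
- A *transposed product* returns $\partial_1\hat\Phi^\top y$.

The oracle is *exact* if $\hat E=E$ and $\hat\Phi=\Phi$. A *forward algorithm* is any randomized adaptive procedure that uses only the first two kinds of calls. Revealing all of $\partial_2\hat\Phi$ strengthens the lower bounds. Our methods need at most one product $\partial_2\hat\Phi^\top v$ per evaluation.

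Both methods run the UL loop of Grazzi et al. (2023),

$$\lambda_{s+1}=P_\Lambda\big(\lambda_s-L^{-1}\hat\nabla f(\lambda_s)\big),\qquad s=0,\dots,S-1,\tag{3}$$

where $L$ is the smoothness constant of $f$. They return $\lambda_s$ for a uniformly random $s<S$. Algorithm 1 is for exact oracles with $\partial_1\Phi\in\mathcal A$. It occasionally reads the full Jacobian and reuses it as a preconditioner.

> **Algorithm 1 (Anchored implicit differentiation).** Requires $\lambda$ and a radius $r\le1$.
>
> 1. If there is no anchor $\bar\lambda$, or $\|\lambda-\bar\lambda\|>r$, create one as follows. Set $\bar\lambda=\lambda$ and obtain $\bar w$ by $\lceil\kappa\log(1/r)\rceil$ fixed-point iterations from $0$. Read $\bar A=\partial_1\Phi(\bar w,\bar\lambda)$ with $d$ forward products and set $\bar v=v(\bar w,\bar\lambda)$.
> 2. Set $w=\bar w+(I-\bar A)^{-1}(\Phi(\bar w,\lambda)-\bar w)$.
> 3. With $A=\partial_1\Phi(w,\lambda)$, use $\tau(\mathcal A)$ forward products to obtain $y$ with $\|y-A^\top\bar v\|\le r^2$.
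> 4. Set $v=\bar v+(I-\bar A^\top)^{-1}(y+\nabla_1E(w,\lambda)-\bar v)$ and return $\nabla_2E(w,\lambda)+\partial_2\Phi(w,\lambda)^\top v$.

Algorithm 2 modifies the stochastic implicit differentiation estimator of Grazzi et al. (2023). Each inner iteration uses a new sample.

> **Algorithm 2 (Forward stochastic implicit differentiation).** Requires $\lambda$, $t$ and step sizes $h_i$.
>
> 1. From $w_0=0$, run $w_{i+1}=w_i+h_i(\hat\Phi(w_i,\lambda,\zeta_i)-w_i)$ for $i<t$.
> 2. From $v_0=0$, repeat for $i<t$. Let $\hat A$ and $\hat g$ be samples of $\partial_1\hat\Phi$ and $\nabla_1\hat E$ at $(w_t,\lambda)$, draw $j$ uniformly from $\{1,\dots,d\}$, and set
> $$y_i=\hat Av_i+d\,(v_i^\top\hat Ae_j-e_j^\top\hat Av_i)\,e_j,\qquad v_{i+1}=v_i+h_i(y_i+\hat g-v_i).$$
> 3. Return the average of $t$ samples of $\nabla_2\hat E+\partial_2\hat\Phi^\top v_t$ at $(w_t,\lambda)$.

It makes at most $5t$ calls. Its *uncorrected version* takes $y_i=\hat Av_i$, as if the Jacobian were symmetric.

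## 3. Comparison with Related Work

| Jacobian | Source | Products | Exact oracle | Stochastic oracle |
|---|---|---|---|---|
| Arbitrary | Grazzi et al. (2023) | transposed | $\tilde O(\epsilon^{-1})$ | $O(\epsilon^{-2})$ |
| Symmetric | Arbel and Mairal (2022) | forward | $O(\epsilon^{-1})$ | $O(\epsilon^{-2})$ |
| In a space $\mathcal A$ | Corollary 16 | forward | $\tau(\mathcal A)\epsilon^{-1}$, tight up to $\log d$ | not treated |
| Asymmetry $\alpha\lesssim\sqrt\epsilon$ | Theorem 10 | forward | $\tilde O(\epsilon^{-1})$ | $O(\epsilon^{-2})$ |
| Asymmetry $\alpha\gtrsim\sqrt\epsilon$ | Theorems 9, 10, 17 | forward | $\Theta(d\epsilon^{-1})$ | $\Theta(d\alpha^2\epsilon^{-2})$ if $d\alpha^2\ge1$ |

*Table 1: Number of oracle calls, with the other parameters fixed and under the conditions of the cited results.*

For LL minimization, methods without second derivatives have dimension-free rates (Kwon et al., 2023). Recent lower bounds concern the condition number and the accuracy (Chen, Ji and Zhang, 2026; Gu, Wu and Yang, 2026; Pan and Yang, 2026). The Jacobian is symmetric in all these works, so our question does not arise there.

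For nonsymmetric maps, forward-mode hypergradients cost one linear solve per UL variable (Franceschi et al., 2017). Random perturbation methods also pay a dimension factor (Fiete and Seung, 2006; Nesterov and Spokoiny, 2017; Aghasi, Kwon and Ghadimi, 2025). Jacobian-free backpropagation avoids it, but needs extra assumptions to produce descent directions (Fung et al., 2022; Gelphman et al., 2026). Scellier et al. (2018) extended equilibrium propagation to general vector fields, and Laborieux and Zenke (2024) traced its bias to the antisymmetric part of the Jacobian. The uncorrected Algorithm 2 is this idea in linearized form. Theorem 17 shows that no dimension-free forward method improves on the order of its bias.

The closest work on the missing transpose concerns a single matrix (Halikias and Townsend, 2024; Boullé et al., 2024). Hardness of a single matrix gives only an additive cost in optimization, because the matrix can be learned once. Lower bounds for derivative-free minimization, such as the convex ones of Duchi et al. (2015), can be transferred to unstructured LL maps by letting one coordinate compute the objective. That embedding does not respect a prescribed space $\mathcal A$ or a small asymmetry. We know of no earlier characterization for general $\mathcal A$.

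Several ingredients are borrowed:

- Chains that reveal one hidden direction at a time come from Carmon et al. (2020) and Arjevani et al. (2023).
- Gaussian priors under adaptive linear measurements are classical (Traub, Wasilkowski and Woźniakowski, 1988).
- Reusing an old Jacobian goes back to Shamanskii (1967).
- The correction in Algorithm 2 is a sketched control variate, as in Hanzely, Mishchenko and Richtárik (2018).

## 4. Assumptions and Preliminary Results

**Assumption A.** $\Phi$ and $E$ are continuously differentiable on an open set containing $\mathbb R^d\times\Lambda$, and $q\in[1/2,1)$. For all $w\in\mathbb R^d$ and $\lambda,\lambda'\in\Lambda$:

1. $\|\partial_1\Phi(w,\lambda)\|\le q$.
2. $\|\nabla_1E(w,\lambda)\|\le1$, $\|w(\lambda)\|\le1$ and $\|\partial_2\Phi(w(\lambda),\lambda)\|\le2$.
3. Each $D\in\{\partial_1\Phi,\partial_2\Phi,\nabla_1E,\nabla_2E\}$ satisfies $\|D(w,\lambda')-D(w(\lambda),\lambda)\|\le\nu(\|w-w(\lambda)\|+\|\lambda'-\lambda\|)$.
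4. $\nabla f$ is $L$-Lipschitz and $f(\lambda_0)-\inf_\Lambda f\le\Delta$.

**Assumption B.** $\hat E$, $\hat\Phi$ and their first derivatives are unbiased. At every point, $\mathbb V[\hat\Phi]\le\sigma^2$, and each of $\mathbb V[\partial_1\hat\Phi]$, $\mathbb V[\partial_2\hat\Phi]$ and $\mathbb V[\nabla\hat E]$ is at most $1$.

A problem has *structure $\mathcal A$* if $\partial_1\Phi\in\mathcal A$ everywhere. It has *asymmetry $\alpha\in(0,4]$* if $\mathbb E\|\partial_1\hat\Phi-\partial_1\hat\Phi^\top\|^2\le\alpha^2$ everywhere.

**Remark 2.** Assumptions A and B are normalized versions of those of Grazzi et al. (2023), with a uniform bound on $\mathbb V[\hat\Phi]$ and with $L$ kept as a separate parameter. Under them, $\alpha=4$ is no restriction.

**Definition 3 (Complexity).** Let $G(\lambda)=L\big(\lambda-P_\Lambda(\lambda-L^{-1}\nabla f(\lambda))\big)$. Consider a class of problems with fixed $d$ and arbitrary $m$. Its complexity $N(\epsilon)$ is the infimum of the worst-case expected number of calls, over forward algorithms whose output $\hat\lambda\in\Lambda$ satisfies $\mathbb E\|G(\hat\lambda)\|^2\le\epsilon$ on the whole class.

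**Lemma 4.** Under Assumption A, $w(\cdot)$ is $2\kappa$-Lipschitz and $\|v(w,\lambda)\|\le\kappa$. For all $w,v$, with $e=\|w-w(\lambda)\|$,

$$\|\nabla_2E(w,\lambda)+\partial_2\Phi(w,\lambda)^\top v-\nabla f(\lambda)\|\le\nu e\,(5\kappa^2+\|v\|)+2\|v-v(w,\lambda)\|.$$

**Proof.** The first two claims follow from $\|(I-\partial_1\Phi)^{-1}\|\le\kappa$. Put $v^*=v(w(\lambda),\lambda)$. By (2), the left side is at most $\nu e(1+\|v\|)+2\|v-v^*\|$. Subtracting the two linear systems gives $\|v(w,\lambda)-v^*\|\le\kappa(1+\kappa)\nu e\le2\kappa^2\nu e$. ∎

**Proposition 5 (Examples).**

1. If $A^\top Q=QA$ on $\mathcal A$ for a fixed invertible $Q$, then $\tau\le1$. This covers gradient steps, gradient descent-ascent steps and Toeplitz matrices.
2. If $\mathcal A$ consists of all matrices with a given sparsity pattern whose longest row has $k$ entries, then $\tau=k$.
3. If $\mathcal A$ consists of all matrices that are symmetric outside a given perfect matching, then $\sqrt d-1\le\tau\le\sqrt d+3$.

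The proof is in Appendix A.1. By the third example, one non-reciprocal connection per unit already raises $\tau$ from $1$ to about $\sqrt d$.

## 5. Convergence of the Hypergradient Estimators

**Theorem 6 (Error of Algorithm 1).** Suppose that Assumption A holds, with structure $\mathcal A$ and an exact oracle. Then $\|\hat\nabla f(\lambda)-\nabla f(\lambda)\|=O(r^2)$, with a constant depending only on $\kappa$ and $\nu$.

**Proof.** We have $\|\bar w-w(\bar\lambda)\|\le r$, so $\|\bar w-w(\lambda)\|\le(1+2\kappa)r$. Let $\tilde A$ be the average of $\partial_1\Phi(\cdot,\lambda)$ on the segment from $w(\lambda)$ to $\bar w$. Assumption A(3) gives $\|\tilde A-\bar A\|=O(r)$, and hence

$$w-w(\lambda)=(I-\bar A)^{-1}(\tilde A-\bar A)(\bar w-w(\lambda))=O(r^2).$$

Both $(w,\lambda)$ and $(\bar w,\bar\lambda)$ are within $O(r)$ of $(w(\bar\lambda),\bar\lambda)$. Thus $A-\bar A$ and $\bar v-v(w,\lambda)$ are $O(r)$, and

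$$v-v(w,\lambda)=(I-\bar A^\top)^{-1}\big[(A-\bar A)^\top(\bar v-v(w,\lambda))+y-A^\top\bar v\big]=O(r^2).$$

Lemma 4 concludes the proof. ∎

**Theorem 7 (MSE of Algorithm 2).** Suppose that Assumptions A and B hold, with asymmetry $\alpha$. Let $\chi=1+d\alpha^2$, $i_0=10\chi\kappa^2$, $h_i=2\kappa/(i+i_0)$ and $t\ge i_0$. Then

$$\mathbb E\|\hat\nabla f(\lambda)-\nabla f(\lambda)\|^2\le C\Big(\frac{\chi\kappa^4+\kappa^6\nu^2\sigma^2}{t}+\frac{\chi^2\kappa^8\nu^2}{t^2}\Big).\tag{4}$$

The uncorrected version satisfies the same statement with $\chi=1$ and an extra term $C\alpha^2\kappa^4$. With an exact oracle, $h_i=1$ and any $t\ge1$, its error is at most $C(1+\nu)\kappa^2q^t+2\alpha\kappa^2$.

**Proof.** Lemma 20 gives $\mathbb E\|w_t-w(\lambda)\|^2\le i_0^2/t^2+4\kappa^2\sigma^2/t$. Condition on $w_t$, and put $A=\partial_1\Phi(w_t,\lambda)$ and $v^\circ=v(w_t,\lambda)$.

The correction in step 2 equals $d\,e_je_j^\top(\hat A^\top-\hat A)v_i$. Given $\hat A$ and $v_i$, the vector $y_i$ therefore has mean $\hat A^\top v_i$ and variance at most $d\|(\hat A^\top-\hat A)v_i\|^2$. Given $v_i$, it follows that $y_i+\hat g$ has mean $A^\top v_i+\nabla_1E(w_t,\lambda)$ and variance at most

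$$2\chi\|v_i\|^2+2\le5\chi\kappa^2+4\chi\|v_i-v^\circ\|^2.$$

Lemma 20 yields $\mathbb E[\|v_t-v^\circ\|^2\mid w_t]\le30\chi\kappa^4/t$, and so $\mathbb E[\|v_t\|^2\mid w_t]\le8\kappa^2$. Step 3 has conditional variance at most $2(1+\|v_t\|^2)/t$. Applying Lemma 4 to its conditional mean proves (4).

The uncorrected iteration has the target $\tilde v=(I-A)^{-1}\nabla_1E(w_t,\lambda)$. Since $\|A-A^\top\|\le\alpha$, we have $\|\tilde v\|\le\kappa$ and $\|\tilde v-v^\circ\|\le\alpha\kappa^2$. The same argument applies with $\tilde v$ in place of $v^\circ$. In the exact case, use $\|w_t-w(\lambda)\|\le q^t$ and $\|v_t-\tilde v\|\le\kappa q^t$. ∎

## 6. Convergence of the Bilevel Methods

### 6.1 Inexact Upper-level Iterations

**Lemma 8 (Grazzi et al., 2023, Corollary 13).** Suppose that Assumption A(4) holds and every estimate in (3) has mean squared error at most $\varepsilon_0$. Then

$$\frac1S\sum_{s<S}\mathbb E\|G(\lambda_s)\|^2\le\frac{8L\Delta}{S}+10\varepsilon_0.$$

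We take $S=\lceil16L\Delta/\epsilon\rceil$ and $\varepsilon_0=\epsilon/20$.

### 6.2 Complexity Upper Bounds

**Theorem 9 (Any structure).** For Assumption A, structure $\mathcal A$ and exact oracles, as $\epsilon\to0$,

$$N(\epsilon)\le(\tau(\mathcal A)+2)\Big\lceil\frac{16L\Delta}{\epsilon}\Big\rceil+O\big((d+\log\epsilon^{-1})\,\epsilon^{-3/4}\big).$$

The hidden constant depends only on $\kappa,\nu,L,\Delta$.

**Proof.** By Theorem 6, a radius $r\asymp\epsilon^{1/4}$ gives squared error at most $\epsilon/20$. Steps 2–4 use at most $\tau+2$ calls. By nonexpansiveness of the projection and Lemma 8,

$$\sum_{s<S}\|\lambda_{s+1}-\lambda_s\|\le\frac1L\sum_{s<S}\big(\|G(\lambda_s)\|+\sqrt\epsilon\big)\le\frac{2S\sqrt\epsilon}{L}.$$

The path has length more than $r$ between consecutive anchors, so there are $O(\epsilon^{-3/4})$ anchors. Each costs $d+O(\log\epsilon^{-1})$ calls. ∎

**Theorem 10 (Nearly symmetric maps).** Consider Assumptions A and B with asymmetry $\alpha$, and let $\epsilon\le\min\{1,\nu^{-2},L\Delta\}$.

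1. $N(\epsilon)\le C\big[(1+d\alpha^2)\kappa^4+\kappa^6\nu^2\sigma^2\big]L\Delta\,\epsilon^{-2}$.
2. If $\epsilon\ge C\alpha^2\kappa^4$, the term $d\alpha^2$ can be dropped. If the oracle is also exact, then $N(\epsilon)\le C\kappa\log(\kappa/\epsilon)\,L\Delta\,\epsilon^{-1}$.

**Proof.** Take $t=\lceil C(\chi\kappa^4+\kappa^6\nu^2\sigma^2)/\epsilon\rceil$. Since $\nu^2\epsilon\le1$, the bound (4) is at most $\epsilon/40$. For the second claim use the uncorrected version, with $t=\lceil C\kappa\log(\kappa/\epsilon)\rceil$ in the exact case. Lemma 8 applies, and the total cost is at most $5tS$. ∎

## 7. Lower Bounds

We first turn the absence of a cheap scheme into a distribution on which one transposed product is hard to guess. We then build a bilevel problem that requires guessing of order $L\Delta/\epsilon$ independent transposed products, one after another.

### 7.1 Hardness of One Transposed Product

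**Definition 11 (Hard test).** A *test* consists of a unit vector $v$ and independent centred Gaussian $d\times d$ matrices $\theta,\Xi$, such that $u=\theta^\top v$ satisfies $\mathbb E\|u\|^2\le1$. An *observation* is a product $(\theta+\Xi^{(i)})y$, where $\Xi^{(1)},\Xi^{(2)},\dots$ are independent copies of $\Xi$.

The test is *$n$-hard* if, conditionally on any fixed list of at most $n$ observations, $u$ lies in any given ball of radius $1/8$ with probability at most $1/(8n)$. Every test, including $\theta=\Xi=0$, counts as $0$-hard.

The same bound then holds for adaptively chosen observations. Indeed, each new observation conditions a Gaussian law on a linear map determined by the past. By induction, the conditional law is Gaussian, with the covariance belonging to the list actually chosen.

**Theorem 12 (Duality).** Let $\eta\in(0,1]$, $R=5d^{3/2}/\eta$ and $J=\lceil\log_4(16d)\rceil$. For every linear space $\mathcal A$ there is an $n$-hard test with

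$$\Xi=0,\qquad\theta\in\mathcal A,\qquad\mathbb E\|\theta\|^2\le R^2,\qquad n+1\ge\frac{\tau_\eta(\mathcal A)}{40J}.$$

The proof is in Appendix A.2. When a row of the Jacobian is unconstrained, the test can be given explicitly.

**Lemma 13 (Row tests).** Let $v=e_i$ and $\theta=e_iu^\top$. Suppose that $u$ has independent $\mathcal N(0,1/k)$ entries on $k$ given coordinates and vanishes elsewhere, so that $\mathbb E\|\theta\|^2=1$.

1. With $\Xi=0$, the test is $n$-hard for some $n$ with $n+1\ge k/80$.
2. Let $k=d$ and $\Xi=\varsigma e_ig^\top$ with $g\sim\mathcal N(0,I/d)$. If $8d\varsigma^2\le e^{d/16}$, the test is $\lfloor d\varsigma^2\rfloor$-hard.

**Proof.** For the first claim, take $n=0$ if $k<80$ and $n=\lfloor k/4\rfloor\ge20$ otherwise. After $n$ observations, the conditional covariance has at least $k-n$ eigenvalues equal to $1/k$. Apply Lemma 19 with $j=n$, noting that $8n\le e^{(n+1)/4}$ for $n\ge20$.

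For the second claim, let $P_l$ project onto the span of the directions used with sample $l$. The conditional covariance is

$$\Sigma=d^{-1}\Big(I+\varsigma^{-2}\sum_lP_l\Big)^{-1}.$$

Since $\sum_l\operatorname{tr}P_l\le d\varsigma^2$, Jensen's inequality gives $\operatorname{tr}\Sigma\ge1/2$. All eigenvalues are at most $1/d$, so Lemma 19 applies with $j=\lfloor d/4\rfloor$. ∎

### 7.2 From One Product to the Whole Run

Fix a test with $\mathbb E\|\theta\|^2\le R^2$, where $R\ge1$. For absolute constants $c_0,c_1,C_1,K$ chosen in Appendix A.3, set

$$\rho=\frac{2\sqrt\epsilon}{c_1},\qquad\delta=\frac{C_1\rho}{L},\qquad T=\Big\lfloor\frac{L\Delta}{C_1^2\rho^2}\Big\rfloor,\qquad a=\frac\kappa2,\qquad\beta=\frac\rho a.$$

*Hidden data.* Draw independent copies $\theta_1,\dots,\theta_T$ of $\theta$. Replace $\theta_k$ by $0$ if $\|\theta_k^\top v\|>4$ or $\|\theta_k\|>4R$, an event of probability at most $1/8$. Put $u_k=\theta_k^\top v$. Also draw independent uniform indices $\iota_1,\dots,\iota_T\in\{1,\dots,m'\}$, with $m'$ large.

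*Domain.* Write $\lambda=\delta(x,\ell_1,\dots,\ell_T)$, with $x\in\mathbb R^d$ and $\ell_k\in\mathbb R^{m'}$. The set $\Lambda$ is defined by $\|x\|\le5$, $\ell_k\ge0$ and $\|\ell_k\|_1\le1$. Let $\lambda_0=0$ and $z_k=(\ell_k)_{\iota_k}$.

*Weights.* Fix a smooth $\Psi:\mathbb R\to[0,1]$ that equals $0$ below $1/3$ and $1$ above $2/3$. Put $p_0=1$, $p_l=\Psi(z_l)$ and

$$\gamma_k(z)=p_{k-1}\prod_{l=k}^T(1-p_l),\qquad\Theta(z)=\sum_{k=1}^T\gamma_k(z)\theta_k.\tag{5}$$

These weights select the matrix that follows the last large coordinate of $z$.

*The problem.* Fix a smooth radial $b:\mathbb R^d\to[0,1]$, with a profile independent of $d$, that equals $1$ for $\|x\|\le1/16$ and $0$ for $\|x\|\ge1/8$. Let $\psi$ be either the identity or a *clipping map*. The latter is a smooth radial $1$-Lipschitz map that is the identity for $\|w\|\le5\kappa\delta$, is bounded by $10\kappa\delta$, and has second derivative at most $C/(\kappa\delta)$. A sample $\zeta=(\Xi_1,\dots,\Xi_T)$ consists of independent copies of $\Xi$. Define

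$$
\begin{aligned}
\hat\Phi(w,\lambda,\zeta)&=\Big(1-\frac1a\Big)w+\frac\beta a\sum_k\gamma_k(z)(\theta_k+\Xi_k)\psi(w)+\delta x,\\
\hat E=E(w,\lambda)&=-v^\top(w-a\delta x)+\rho\delta\,F_0(z,x),\\
F_0(z,x)&=\frac12\|x\|^2-\frac K2\sum_k\Big(z_k-\frac14\Big)_+^2-c_0\sum_k\gamma_k(z)\,b(x-u_k)\,z_k.
\end{aligned}\tag{6}
$$

When $\gamma_k=1$, the hypergradient pulls $x$ towards $\theta_k^\top v$. The coordinate $\iota_k$, which gives access to the next matrix, is revealed only when $x$ is close to that vector.

**Theorem 14 (Direct sum).** Suppose that the test is $n$-hard, $\nu\ge CRL$, and $\epsilon\le c\min\{L\Delta,L^2/\kappa^2,R^{-4}\}$. Then every problem (6) satisfies Assumption A.

Moreover, for a suitable $m'=O((n+1)T^2)$, any algorithm that attains $\mathbb E\|G(\hat\lambda)\|^2\le\epsilon$ on all these problems, using at most $T/4$ transposed products, makes at least

$$c\,(n+1)\,\frac{L\Delta}{\epsilon}$$

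calls in expectation on one of them.

The proof is in Appendix A.3.

### 7.3 Optimal Complexity

**Theorem 15 (Any structure).** Let $\eta\in(0,1]$ and $R=5d^{3/2}/\eta$. Suppose that $\nu\ge CRL$ and $\epsilon\le c\min\{L\Delta,L^2,R^{-4}\}$. For Assumption A, structure $\mathcal A$ and exact oracles,

$$N(\epsilon)\ge c\,\frac{\tau_\eta(\mathcal A)}{\log(2d)}\,\frac{L\Delta}{\epsilon}.$$

For a sparsity pattern, $N(\epsilon)\ge c\,\tau(\mathcal A)L\Delta/\epsilon$ under the same conditions with $R=1$.

**Proof.** Apply Theorem 14 with $\kappa=2$ and $\psi$ the identity. Then $\partial_1\Phi=\beta\Theta(z)$ lies in $\mathcal A$ and has norm at most $1/2\le q$. Use the test of Theorem 12. For a sparsity pattern, use Lemma 13(1) on the longest row. ∎

Since $\tau_\eta=\tau$ for small $\eta$, Theorems 9 and 15 give the main result.

**Corollary 16 (Characterization).** Fix a linear space $\mathcal A$ and $q,L,\Delta$. For every sufficiently large $\nu$, the complexity with exact oracles satisfies

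$$c\,\frac{\tau(\mathcal A)}{\log(2d)}\le\liminf_{\epsilon\to0}\frac{\epsilon N(\epsilon)}{L\Delta}\le\limsup_{\epsilon\to0}\frac{\epsilon N(\epsilon)}{L\Delta}\le16\,(\tau(\mathcal A)+2).$$

**Theorem 17 (Nearly symmetric maps).** Consider Assumption A with asymmetry $\alpha$. Let $\nu\ge CL$ and

$$\epsilon\le c\min\{\alpha^2\kappa^4,\;1,\;L\Delta,\;L^2/\kappa^2\}.$$

1. With exact oracles, $N(\epsilon)\ge c\,d\,L\Delta\,\epsilon^{-1}$.
2. Under Assumption B, if also $\epsilon\le cL^2\sigma^2$ and $d\ge\max\{\kappa^2,C\log(\kappa/\epsilon)\}$, then $N(\epsilon)\ge c\,d\alpha^2\kappa^4L\Delta\,\epsilon^{-2}$.

**Proof.** Use the row tests with $k=d$ and $R=1$. The mean Jacobian in (6) satisfies

$$\|\partial_1\Phi-\partial_1\Phi^\top\|\le8\beta/a=32\rho/\kappa^2\le\alpha/2.$$

The first claim follows from Lemma 13(1) and Theorem 14.

For the second, let $\psi$ be a clipping map. Choose $\varsigma$ so that $\omega:=\beta\varsigma/a=c_2\alpha$, for a small absolute constant $c_2\le1/4$. Then $\varsigma^2\asymp\alpha^2\kappa^4/\epsilon$, and the condition of Lemma 13(2) holds. Independence of the $\Xi_k$, Lemma 18 and $d\ge\kappa^2$ give

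$$
\begin{aligned}
\mathbb V[\partial_1\hat\Phi]&\le\omega^2\le1,\\
\mathbb V[\hat\Phi]&\le\omega^2\|\psi(w)\|^2/d\le100\,\delta^2\le\sigma^2,\\
\mathbb V[\partial_2\hat\Phi]&=\frac{\omega^2\|\psi(w)\|^2}{\delta^2d}\sum_k\|\nabla\gamma_k\|^2\le C\omega^2\le1.
\end{aligned}
$$

The asymmetry is at most $\alpha/2+2\omega\le\alpha$. Theorem 14 applies with $n+1\ge d\varsigma^2$. ∎

The first bound matches Theorem 9 with $\tau=d$. The second matches Theorem 10 up to an absolute constant whenever $d\alpha^2\ge1+\kappa^2\nu^2\sigma^2$. By Theorem 14, the bounds of Theorems 15 and 17 also hold for algorithms that use up to $cL\Delta/\epsilon$ transposed products.

## 8. Conclusions

With exact oracles, the worst-case cost of solving (1) without backpropagation is set, up to a logarithm, by the shortest linear formula for the transposed Jacobian. Approximate symmetry removes this cost only down to accuracy $\alpha^2\kappa^4$. With stochastic oracles, asymmetry up to order $d^{-1/2}$ can be corrected at no loss in rate, and beyond that the cost grows as $d\alpha^2$.

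The results have limits. The general characterization leaves a factor $\log d$ and requires $\nu/L$ to be large in terms of $\mathcal A$. The hard problems have a UL dimension polynomial in $d$, $\kappa$ and $L\Delta/\epsilon$ (and $1/\epsilon$ in the stochastic case), so they do not cover problems with very few hyperparameters. We count oracle calls in exact arithmetic and do not address how to find an optimal scheme. The stochastic complexity for a general space $\mathcal A$ remains open.

## Appendix A. Main Proofs

### A.1 Proof of Proposition 5

(1) We have $A^\top v=QAQ^{-1}v$. The three examples use $Q=I$, $Q=\operatorname{diag}(I,-I)$ and the reversal permutation.

(2) Multiply $A$ by a $d\times k$ Vandermonde matrix with distinct nodes. Any $k$ of its rows are independent, so the product determines $A$ linearly (Newsam and Ramsdell, 1983). Conversely, let row $i$ have $k$ free entries and take $v=e_i$. Any $k-1$ vectors are annihilated by some $A=e_iu^\top\in\mathcal A$ with $\|u\|=1$, on which the scheme has error $1$.

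(3) Let $k=\lceil\sqrt d\rceil+1$, so that $\binom k2\ge d/2$. Colour the coordinates with $k$ colours so that different matched pairs receive different two-element colour sets. Let $y_l$ be the indicator vector of colour $l$. The numbers $y_l^\top Ay_{l'}-y_{l'}^\top Ay_l$ then list the entries of $A-A^\top$. One further product $Av$ gives $A^\top v$.

Conversely, let $k(k+1)<d$ and $v=\mathbf 1/\sqrt d$. Given $k$ vectors, let $P$ project onto the span of these vectors and $v$. Antisymmetric matrices $Z$ supported on the matching form a space of dimension $d/2>\binom{k+1}2$, so some $Z\neq0$ has $PZP=0$.

The matrix $PZ-ZP$ is symmetric, so $A=Z+PZ-ZP$ belongs to $\mathcal A$. It satisfies $AP=0$, $A^\top v=-2Zv$ and $\|A\|\le3\|Z\|$. Since $\|Zv\|\ge\|Z\|/\sqrt d$, every scheme of cost $k$ has relative error at least $2/(3\sqrt d)$. ∎

### A.2 Proof of Theorem 12

Let $n=\lceil\tau_\eta/(2J)\rceil-1$. If $n<20$, the zero test proves the theorem. Otherwise, since $2nJ<\tau_\eta$, we can fix a unit vector $v$ for which no scheme of cost $2nJ$ has accuracy $\eta$.

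Give $\mathcal A$ the Frobenius inner product and put $\mathcal T(A)=A^\top v$. Let $\mathcal C$ be the compact convex set of covariances of centred Gaussian $\theta\in\mathcal A$ with $\mathbb E\|\mathcal T\theta\|^2\le1$ and $\mathbb E\|\theta\|_F^2\le R^2$. We claim that some covariance in $\mathcal C$ satisfies

$$\mathbb E\|\mathcal S\theta-\mathcal T\theta\|^2\ge\tfrac14\qquad\text{for every scheme }\mathcal S\text{ of cost }2n.\tag{7}$$

*Step 1: a random scheme.* Suppose the claim is false. The risk in (7) is linear in the covariance. By compactness, finitely many schemes suffice to achieve risk below $1/4$ at every point of $\mathcal C$. The minimax theorem gives a random choice $\mathcal S$ among them with expected risk at most $1/4$ on all of $\mathcal C$. Taking rank-one covariances yields

$$\mathbb E\|\mathcal SA-\mathcal TA\|^2\le\tfrac14\max\{\|\mathcal TA\|^2,\ \|A\|_F^2/R^2\}\qquad(A\in\mathcal A).\tag{8}$$

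Let $\Pi$ project onto the right singular vectors of $\mathcal T$ with singular value at most $1/R$, including the kernel. Put $\mathcal T_1=\mathcal T(I-\Pi)$ and let $H$ be its range. Then $\|\mathcal T_1^+\|\le R$ and $P_H\mathcal T=\mathcal T_1$. Replace $\mathcal S$ by $P_H\mathcal S$, which has the same cost, and write

$$\mathcal S=M\mathcal T_1+\mathcal N,\qquad M=\mathcal S\mathcal T_1^+:H\to H,\qquad\mathcal N=\mathcal S\Pi.$$

Applying (8) to $\mathcal T_1^+u$ for $u\in H$, and to $\Pi A$, gives

$$\mathbb E\|(I-M)u\|^2\le\tfrac14\|u\|^2,\qquad\mathbb E\|\mathcal NA\|^2\le\frac{\|A\|_F^2}{4R^2}.$$

*Step 2: amplification.* Take $J$ independent copies and define $\mathcal U_0=0$ and $\mathcal U_i=(I-M_i)\mathcal U_{i-1}+\mathcal S_i$. Then $\mathcal U_J$ has cost $2nJ$. Since $\mathcal U_i-\mathcal T_1=(I-M_i)(\mathcal U_{i-1}-\mathcal T_1)+\mathcal N_i$, we have $\mathcal U_J=(I-Q)\mathcal T_1+\mathcal N'$, where

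$$Q=(I-M_J)\cdots(I-M_1),\qquad\mathcal N'=\sum_{i=1}^J(I-M_J)\cdots(I-M_{i+1})\mathcal N_i.$$

Independence gives $\mathbb E\|Q\|_F^2\le d\,4^{-J}\le1/16$. With Minkowski's inequality it also gives $\mathbb E\|\mathcal N'A\|^2\le\|A\|_F^2/R^2$, and hence $\mathbb E\|\mathcal N'\|_F^2\le d^2/R^2$.

By Markov's inequality, some outcome has both $\|Q\|\le1/2$ and $\|\mathcal N'\|\le2d/R$. For this outcome, $(I-Q)^{-1}\mathcal U_J$ is a scheme of cost $2nJ$ whose error is at most

$$\frac{4d+1}{R}\|A\|_F\le\eta\|A\|.$$

This contradicts the choice of $v$ and proves (7).

*Step 3: hardness.* Take $\theta$ satisfying (7) and put $u=\mathcal T\theta$. Fix at most $n$ observations. The conditional mean $\hat u$ is linear in them, so it is a scheme of cost $n$.

Let $P$ project onto $n$ leading eigenvectors of the conditional covariance. Since $v^\top\theta y=\langle u,y\rangle$, another $n$ products give $Pu$. Thus $Pu+(I-P)\hat u$ is a scheme of cost $2n$, and its risk is the sum of the remaining eigenvalues. By (7), that sum is at least $1/4$. Lemma 19 with $j=n\ge20$ shows that the test is $n$-hard. ∎

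### A.3 Proof of Theorem 14

*Step 1: the objective.* We have $\|\Theta\|\le4R$, and the condition on $\epsilon$ makes $\beta R^2$ smaller than any prescribed absolute constant. In particular $\beta\|\Theta\|\le1/2$, so $\|\partial_1\Phi\|\le1-1/(2a)=q$. The vector

$$w(\lambda)=a\delta(I-\beta\Theta)^{-1}x$$

has norm at most $5\kappa\delta\le1$. It is therefore the fixed point for either choice of $\psi$. Substitution gives $f=\rho\delta F$, where

$$F(z,x)=F_0(z,x)-\langle u(z),x\rangle,\qquad u(z)=\sum_k\gamma_k(z)u_k+\beta\big[\Theta^2(I-\beta\Theta)^{-1}\big]^\top v.$$

By Lemma 18, the last term of $u(z)$ and its first two derivatives are bounded by $C\beta R^2\le1/64$.

Choose $c_0\le1$ with $c_0\sup\|\nabla b\|\le1/64$. By Lemma 18 and the product rule, the function

$$\langle u(z),x\rangle+c_0\sum_k\gamma_k(z)\,b(x-u_k)\,z_k$$

and its first two derivatives are bounded on the domain by an absolute constant $C_0$. Set $K=12(C_0+1)$. There is then an absolute constant $C_1\ge1$ such that:

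- $\nabla F$ and $\nabla F_0$ are $C_1$-Lipschitz;
- the gradient of $F$ in each block $x,\ell_1,\dots,\ell_T$ has norm at most $C_1$;
- $F(0)-\inf F\le C_1T$.

The choices of $\delta$ and $T$ now give Assumption A(4).

For the rest of Assumption A, note that $\nabla_1E=-v$, while $\nabla_2E$ is $L$-Lipschitz and independent of $w$. The matrix $\partial_2\Phi$ consists of an identity block and the block $\frac{\beta}{a\delta}D\Theta(z)[\cdot]\psi(w)$. At $w=w(\lambda)$, the latter has norm at most $C\beta R\le1$.

Since $\beta/\delta\le L$, the matrix $\partial_1\Phi$ is $CRL$-Lipschitz in both arguments. The matrix $\partial_2\Phi$ is $CRL$-Lipschitz in $w$, and also in $\lambda$ when $\|w\|\le5\kappa\delta$. This proves A(2) and A(3).

*Step 2: points with $z_T<1/4$ are not stationary.* We exhibit a block with current value $y$, gradient $g$ of $F$, and a feasible value $y'$ such that $\langle g,y-y'\rangle$ is at least an absolute constant.

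Suppose first that some $z_l\in[1/3,2/3]$. Then $\partial F/\partial z_l\le-K/12+C_0=-1$. Moving $\ell_l$ to $e_{\iota_l}$ gives an inner product of at least $1/3$.

Otherwise each $p_l$ is locally constant and equal to $0$ or $1$. Let $k-1$ be the last index with $p_{k-1}=1$. Then $k\le T$, $z_k<1/3$, and locally $\gamma_k=1$ while the other weights vanish. There are two cases.

- If $\|x-u_k\|\le1/16$, then $\partial F/\partial z_k\le-c_0$. Moving $\ell_k$ to $e_{\iota_k}$ gives at least $2c_0/3$.
- If $\|x-u_k\|>1/16$, use $\|\nabla_xF-(x-u_k)\|\le1/32$. Moving $x$ to $u_k$ gives at least $1/512$.

The domain is a product of sets of diameter at most $10$, and $G/\rho$ is the gradient mapping of $F$ with step $1/C_1$. Lemma 21 therefore gives an absolute constant $c_1>0$ such that

$$z_T<1/4\quad\Longrightarrow\quad\|G(\lambda)\|^2\ge c_1^2\rho^2=4\epsilon.\tag{9}$$

*Step 3: a staged oracle.* We define a modified oracle with a counter $k$, initially $1$. In stage $k\le T$, it answers using (6) with $p_l$ and $(z_l-1/4)_+$ replaced by $0$ for all $l\ge k$. The stage ends after a transposed product, or after a *hit*, meaning a call with $\|x-u_k\|\le1/8$. In stage $T+1$ it answers truthfully.

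In stage $k$, the weights $\gamma_l$ with $l>k$ vanish, and the others depend only on $z_1,\dots,z_{k-1}$. So every answer depends only on data with index at most $k$. If a call does not end the stage, the term containing $b(x-u_k)$ vanishes near the query. The answer then depends on the data with index $k$ only through one observation,

$$(\theta_k+\Xi_k)\psi(w)\qquad\text{or}\qquad(\theta_k+\Xi_k)\,\partial\psi(w)\,y.\tag{10}$$

Call a query in stage $k$ *regular* if $z_l<1/4$ for all $l\ge k$, and treat the output as one more query. The two oracles agree at regular queries.

Under the modified oracle, the history up to a query made in stage $k$ does not involve $\iota_k,\dots,\iota_T$. Each block $\ell_l$ has at most four entries that reach $1/4$. So each query is irregular with probability at most $4T/m'$.

Let $N_0=(n+1)T/4$ and $m'=64T\lceil N_0\rceil$, and stop both runs after $\lceil N_0\rceil-1$ calls. With probability at least $15/16$, all queries are regular and the runs coincide.

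*Step 4: stages are long.* Call a stage *short* if it is ended by a hit in one of its first $n$ calls, that call not being a transposed product. Condition on the algorithm's random seed and on all data with index below $k$.

Consider an auxiliary run of stage $k$ that uses the untruncated Gaussian $\theta_k$, omits the term containing $b(x-u_k)$, and ignores hits. By (10), each of its first $n$ queries is determined by fewer than $n$ observations. This remains true when samples are reused, because their $k$-th noise matrices played no role in earlier stages. By $n$-hardness, the auxiliary run contains a hit among these queries with probability at most $1/8$.

Unless $\theta_k$ was truncated, the auxiliary run agrees with the modified run until the stage ends. Stage $k$ is therefore short with probability at most $1/4$.

Suppose that all $T$ stages end in fewer than $N_0$ calls. Fewer than $T/4$ of them contain more than $n$ calls, and at most $T/4$ end with a transposed product. So more than $T/2$ stages are short. By Markov's inequality, this has probability at most $1/2$.

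*Step 5: conclusion.* Suppose the algorithm makes at most $N_0/16$ calls in expectation on every problem. Then it makes $N_0$ or more calls with probability at most $1/16$. With probability at least $1-\frac1{16}-\frac1{16}-\frac12=\frac38$, it thus returns a regular point in some stage $k\le T$.

Such a point has $z_T<1/4$. By (9), $\mathbb E\|G(\hat\lambda)\|^2\ge3\epsilon/2$ on average over the hidden data, and hence for one fixed problem. This contradicts the assumed accuracy. Finally, $T\ge cL\Delta/\epsilon$. ∎

## Appendix B. Lemmas

**Lemma 18.** The weights (5) are nonnegative and sum to at most $1$. With $C$ independent of $T$,

$$\sum_k|D\gamma_k[y]|\le C\|y\|,\qquad\sum_k|D^2\gamma_k[y,y']|\le C\|y\|\|y'\|,\qquad\sum_k\|\nabla\gamma_k\|^2\le C.$$

**Proof.** Consider independent trials with success probabilities $p_0,\dots,p_T$. Then $\gamma_k$ is the probability that the last success has index $k-1$. For $|s_k|\le1$, the function $\Gamma=\sum_ks_k\gamma_k$ is multilinear in $p$. Changing trial $l$ matters only if no later trial succeeds. Hence, for $l<i$,

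$$\Big|\frac{\partial\Gamma}{\partial p_l}\Big|\le2\prod_{r>l}(1-p_r),\qquad\Big|\frac{\partial^2\Gamma}{\partial p_l\partial p_i}\Big|\le2\prod_{r>l,\,r\ne i}(1-p_r).$$

Since $\Psi\ge0$, we have $(\Psi')^2\le2\|\Psi''\|_\infty\Psi$. It follows that

$$\|\nabla_z\Gamma\|^2\le C\sum_lp_l\prod_{r>l}(1-p_r)\le C.$$

Likewise, the squared off-diagonal entries of $\nabla_z^2\Gamma$ sum to at most

$$C\sum_{l<i}p_lp_i\prod_{r>l,\,r\ne i}(1-p_r)\le C,$$

because each summand is the probability that $l$ and $i$ are the last two successes. The diagonal entries are at most $2\|\Psi''\|_\infty$ in absolute value.

Choosing the $s_k$ as suitable signs gives the first two inequalities. Averaging over independent random signs gives the third. ∎

**Lemma 19.** Let $Z$ be a Gaussian vector with covariance eigenvalues $\mu_1\ge\mu_2\ge\cdots$, and suppose $\sum_{i>j}\mu_i\ge1/4$. Then $\mathbb P(\|Z-x\|\le1/8)\le e^{-(j+1)/4}$ for every $x$.

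**Proof.** With $t=2(j+1)$, the probability is at most

$$e^{t/64}\,\mathbb Ee^{-t\|Z-x\|^2}\le e^{t/64}\prod_i(1+2t\mu_i)^{-1/2}.$$

If $2t\mu_{j+1}\ge1$, the product is at most $2^{-(j+1)/2}$. Otherwise $1+2t\mu_i\ge2^{2t\mu_i}$ for all $i>j$, which gives the same bound. Finally, $\frac12\log2-\frac1{32}>\frac14$. ∎

## Appendix C. Standard Lemmas

**Lemma 20.** Let $H$ be a $q$-contraction with fixed point $y^*$. Let $y_{i+1}=y_i+h_i(\hat H_i-y_i)$, where $\hat H_i$ has conditional mean $H(y_i)$ and conditional variance at most $V_0+V_1\|y_i-y^*\|^2$. If $h_i=2\kappa/(i+i_0)$ with $i_0\ge2\kappa^2(1+V_1)$, then

$$\mathbb E\|y_t-y^*\|^2\le\frac{i_0^2\|y_0-y^*\|^2}{t^2}+\frac{4\kappa^2V_0}{t}.$$

**Proof.** The errors $r_i=\mathbb E\|y_i-y^*\|^2$ satisfy

$$r_{i+1}\le\big((1-h_i/\kappa)^2+h_i^2V_1\big)r_i+h_i^2V_0\le\Big(1-\frac2{i+i_0}\Big)r_i+h_i^2V_0.$$

Multiply by $(i+i_0)(i+i_0-1)$ and sum over $i<t$. ∎

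**Lemma 21.** Let $Y$ be closed and convex with diameter at most $D$. For $y\in Y$ and $h\in(0,1]$, put $y^+=P_Y(y-hg)$ and $\Gamma=(y-y^+)/h$. Then $\langle g,y-y'\rangle\le(D+\|g\|)\|\Gamma\|$ for every $y'\in Y$.

**Proof.** Optimality of the projection gives $\langle g,y^+-y'\rangle\le\langle\Gamma,y^+-y'\rangle\le D\|\Gamma\|$. Add $\langle g,y-y^+\rangle\le\|g\|\|\Gamma\|$. ∎
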